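# Global Source Seeking using Bayesian Optimisation with a Bounded Exploration Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile radiation detector saves energy by taking each measurement near the previous one, but such short-sighted strategies are expected to stall at local maxima. This paper shows that for Matérn fields they need not. With a suitable exploration weight, maximising the Gaussian process upper confidence bound within any fixed distance of the current position optimises the field globally, with polynomially many poor measurements. For smoothness above two, the standard weight gives regret $O(\sqrt T\log T)$ almost surely. The results cover the distance-penalised strategy GP-DUCB, whose stated guarantee for general kernels is shown to be false.

## 1. Introduction

An Unmanned Aerial Vehicle (UAV) searching for a radioactive source must maximise an unknown field from slow, noisy measurements. The Gaussian Process Upper Confidence Bound (GP-UCB) strategy of Srinivas et al. (2012) does so with sublinear regret, but may cross the whole search area between measurements. Marchant and Ramos (2012) therefore penalised distance. Miller et al. (2026) proposed a variant, GP-DUCB, in which the exploration bonus falls quadratically with distance and turns negative beyond a *soft exploration radius*. Long moves remain possible under this rule.

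This paper asks whether the radius can be made hard. Suppose that the UAV never evaluates its acquisition function beyond a fixed distance and never plans ahead. Does it still find the strongest source?

Earlier work suggests a negative answer. Chen and Al Kontar (2024) argue that myopic distance penalties forfeit global optimisation, and plan tours through batches instead. Zhang et al. (2022) observe nearly linear regret for a neighbour-greedy UCB rule on graphs. Their algorithm, like that of Choi et al. (2026) for step-limited kernelised bandits, selects a target over the whole domain and then travels to it. Local Bayesian optimisation has guarantees of convergence to stationary points (Wu et al., 2023), and the trust-region method of Diouane et al. (2021) interleaves global steps.

Miller et al. (2026, Theorem 1) do state a sublinear regret bound for every soft radius. Section 6 shows that this statement fails for general kernels, so the question is also unresolved for GP-DUCB itself.

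For Matérn priors, the answer proved here is positive for every radius, soft or hard. A constant exploration weight, polynomial in the inverse accuracy and inverse radius, keeps the total number of poor measurements polynomial. This holds for every dimension and smoothness. With the usual logarithmic weight and smoothness $\nu>2$, the regret is almost surely $O(\sqrt T\log T)$. Up to logarithms, this is the rate that Iwazaki (2025) obtains for unrestricted GP-UCB with sufficiently smooth Matérn kernels. For the planar Matérn 5/2 model of Miller et al. (2026), the bound stated there is $\tilde O(T^{9/14})$. To our knowledge, these are the first global guarantees for GP-UCB maximised only over a small ball around the current position.

Section 2 recalls the required function spaces, and Section 3 defines the model. Section 4 studies how measurements reduce posterior variance. The main results are proved in Section 5, the counterexample is given in Section 6, and Section 7 concludes.

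## 2. Background

### 2.1 Matérn Kernels and Sobolev Spaces

Let $k$ be a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$ and $k(x,x)=1$. Set
$$p\doteq\nu+d/2,\qquad q\doteq d/\nu,\qquad a\doteq\min(\nu,1)/2 .$$
The reproducing kernel Hilbert space of $k$ is $H^p(\mathbb R^d)$, with norm
$$\|g\|^2=c_k\int(\kappa^2+|\omega|^2)^p\,|\hat g(\omega)|^2\,d\omega$$
for some $c_k,\kappa>0$. Let $[g]$ be the seminorm obtained by replacing $\kappa$ with zero. Then $[g]\le\|g\|$, and $[g]$ is unchanged by the rescaling $g\mapsto r^{-\nu}g(z+r\,\cdot)$.

Write $p=j+\vartheta$ with $j$ an integer and $\vartheta\in(0,1]$. Let $B(z,r)$ denote an open ball and $B_1\doteq B(0,1)$. The following facts are standard (Adams and Fournier, 2003; Di Nezza et al., 2012).

- **(S1)** $[g]=\langle\nabla^jg\rangle$. Here $\langle u\rangle^2$ is a fixed multiple of $\iint|u(x)-u(y)|^2|x-y|^{-d-2\vartheta}dx\,dy$ if $\vartheta<1$, and of $\int|\nabla u|^2$ if $\vartheta=1$. Also $\langle u\rangle\le C\|u\|_{H^1}$.
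- **(S2)** $\|g\|_{H^p(B_1)}\le C([g]+\|g\|_{H^j(B_1)})$ and $\|g\|_{H^j(B_1)}\le C\|g\|_{H^p(B_1)}^{j/p}\|g\|_{L^2(B_1)}^{1-j/p}$.
- **(S3)** On $\mathbb R^d$ and on $B_1$, $H^p$ embeds continuously in the Hölder space $C^{\nu'}$ for $0<\nu'<\nu$.

## 3. Problem Formulation

The operating region $\Omega\subset\mathbb R^d$ is compact. Any two of its points are joined by a path in $\Omega$ of length at most $D$. For $y\in\Omega$ and $r\le1$, the set $\Omega\cap B(y,r)$ contains a ball of radius $cr$. Convex bodies qualify, as do closures of connected Lipschitz domains, so no-fly zones are allowed.

The field is $\phi\sim\mathcal{GP}(0,k)$, with maximum $\phi^*=\phi(x^*)$ on $\Omega$. Starting from $x_0$, the UAV chooses each $x_t\in\Omega$ from earlier data and observes $\phi(x_t)+\lambda_t^{1/2}\xi_t$. The $\xi_t$ are standard normal and independent of each other and of $\phi$. The heteroscedastic variance $\lambda_t$ is a known function of $x_t$ and earlier data. It lies in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\le1\le\lambda_+$. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$, $k$, $\lambda_\pm$ and any parameter shown as a subscript.

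Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation given the data $\mathcal F_t$ from $t$ measurements. Write $\hat\sigma_t\doteq\sigma_{t-1}(x_t)$. The exploration weights $\beta_t>0$ are deterministic and nondecreasing. Define
$$b_t\doteq\beta_{t+1}^{1/2},\qquad U_t\doteq\mu_t+b_t\sigma_t,\qquad A_t\doteq U_t(x_{t+1}).$$

The GP-DUCB strategy, with $0\le\rho_t\le1/(2\bar r^2)$, is
$$x_{t+1}\in\operatorname*{argmax}_{x\in\Omega}\big[\mu_t(x)+b_t\sigma_t(x)\big(1-2\rho_{t+1}|x-x_t|^2\big)\big].\tag{1}$$
Its hard-radius counterpart is
$$x_{t+1}\in\operatorname*{argmax}_{x\in\Omega,\ |x-x_t|\le\bar r}U_t(x).\tag{2}$$
Call a strategy **$\bar r$-local** if, for all $t\ge0$ and $y\in\Omega\cap B(x_t,\bar r)$,
$$A_t\ge\mu_t(y)+\Big(1-\frac{|y-x_t|^2}{\bar r^2}\Big)b_t\sigma_t(y).\tag{3}$$
Both (1) and (2) are $\bar r$-local. The property persists when $\bar r$ is decreased, so Section 5 assumes $\bar r\le1/2$.

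As in Miller et al. (2026), the regret includes a switching cost with bounded weights $\rho_t\ge0$:
$$R_T\doteq\sum_{t=1}^Tr_t,\qquad r_t\doteq\phi^*-\phi(x_t)+2\rho_t\beta_t^{1/2}\hat\sigma_t|x_t-x_{t-1}|^2 .$$

## 4. Variance Reduction in Heteroscedastic Gaussian Processes

The posterior covariance is the reproducing kernel for the norm $\|g\|_t^2\doteq\|g\|^2+\sum_{i\le t}g(x_i)^2/\lambda_i$. Hence
$$\sigma_t(x)=\max\{g(x):\|g\|_t\le1\}\in(0,1].\tag{4}$$
The lemmas of this section hold for any sampling strategy. The first counts uncertain measurements, using a local form of the projection argument of Vakili et al. (2021).

**Lemma 1.** *For $0<\nu'<\nu$, $m\in(0,1]$ and any ball $S$ of radius $r$,*
$$\#\{t:x_t\in S,\ \hat\sigma_t\ge m\}\le C_{\nu'}\,m^{-2}(1+rm^{-1/\nu'})^d\log(e/m).$$
*In particular, for every $\iota>0$, the count is at most $C_\iota m^{-2-q-\iota}$ over $\Omega$, and at most $C_\iota m^{-2-\iota}$ over a ball of radius $m^{1/\nu}$.*

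*Proof.* Take $n$ such measurements, with Gram matrix $K$. Discarding data and increasing the noise can only increase posterior variances. The chain rule for determinants therefore gives
$$\log\det(I+K/\lambda_+)\ge n\log(1+m^2/\lambda_+)\ge cnm^2.$$

Cover $S$ by $C(1+r/h)^d$ cubes of side $h\le1$. By (S3) and Taylor's theorem, evaluation at any $x\in S$ is within dual norm $Ch^{\nu'}$ of a combination of derivative evaluations, of order below $\nu'$, at the cube centres. These functionals span a space of dimension at most $J\doteq\lceil C(1+r/h)^d\rceil$.

Orthogonal projection onto this space splits $K$ into two positive semidefinite matrices. One has rank at most $J$ and trace at most $n$. The other has trace at most $Cnh^{2\nu'}$. Thus
$$cnm^2\le J\log(1+n/J)+Cnh^{2\nu'}.$$
Take $h$ to be a small multiple of $m^{1/\nu'}$ and absorb the last term. This gives $n/J\le Cm^{-2}\log(e/m)$. The special cases follow by taking $\nu'$ close to $\nu$. ∎

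Fix a smooth $\chi:\mathbb R^d\to[0,1]$, compactly supported in $B_1$, with $\chi(0)=1$. Put $\chi_{z,r}(x)\doteq\chi((x-z)/r)$. Scaling gives $\|\chi_{z,r}\|\le Cr^{-\nu}$ for $r\le1$. Lemma 2 shows that a locally small function can be cut off with almost no increase in norm.

**Lemma 2.** *Let $r,\varrho\in(0,1]$, $\|g\|\le1$ and $|g|\le\varrho r^\nu$ on $B(z,r)$. Then*
$$\|\chi_{z,r}g\|\le\|g\|+C\varrho^{1-j/p},$$
*and $|g(x)-g(y)|\le Cr^\nu(|x-y|/r)^a$ for $x,y\in B(z,r)$.*

*Proof.* Put $f\doteq r^{-\nu}g(z+r\,\cdot)$, so that $[f]\le1$ and $|f|\le\varrho$ on $B_1$. By (S2), $\|f\|_{H^p(B_1)}\le C(1+\|f\|_{H^p(B_1)}^{j/p})$. As $j<p$, it follows that
$$\|f\|_{H^p(B_1)}\le C,\qquad\|f\|_{H^j(B_1)}\le C\varrho^{1-j/p}.\tag{5}$$
The second claim now follows from (S3).

For the first claim, note that $\langle\chi u\rangle\le\langle u\rangle+C\|u\|_{L^2(B_1)}$. If $\vartheta=1$, this is the product rule. If $\vartheta<1$, apply Minkowski's inequality to
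$$|(\chi u)(x)-(\chi u)(y)|\le|u(x)-u(y)|+|\chi(x)-\chi(y)|\big(|u1_{B_1}|(x)+|u1_{B_1}|(y)\big),$$
using $\sup_y\int|\chi(x)-\chi(y)|^2|x-y|^{-d-2\vartheta}dx<\infty$.

The difference $\nabla^j(\chi f)-\chi\nabla^jf$ is supported in $B_1$ and involves only derivatives of $f$ of order below $j$. Its $H^1$ norm is therefore at most $C\|f\|_{H^j(B_1)}$. By (S1),
$$[\chi f]\le[f]+C\|f\|_{H^j(B_1)}.$$
Finally, $(\kappa^2+|\omega|^2)^p\le|\omega|^{2p}+C(1+|\omega|^2)^j$. Scaling back with $r\le1$ gives $\|\chi_{z,r}g\|\le[\chi f]+C\|\chi f\|_{H^j}$. Combine these bounds with (5) and $[f]\le\|g\|$. ∎

The next lemma is a form of the screening effect in kriging (Stein, 2002), valid for arbitrary noisy designs. A drop in uncertainty at a point requires nearby measurements, and one of them must leave its own location noticeably less uncertain than the earlier local maximum.

**Lemma 3.** *For each $\eta\in(0,1/2]$ there are $L\in[1,\eta^{-C}]$ and $\theta\in[\eta^C,1/2]$ with the following property. Let $s\le t$, $M>0$ and $r\doteq LM^{1/\nu}\le1$. Suppose that*
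$$\sigma_s\le M\ \text{ on }B(z,r),\qquad\sigma_t(z)\le(1-\eta)\sigma_s(z).$$
*Then, for every set $E$ of at most $\theta M^{-2}$ times, some $\tau\in(s,t]\setminus E$ satisfies $x_\tau\in B(z,r)$ and $\sigma_\tau(x_\tau)\le(1-\theta)M$.*

*Proof.* By (4), every $g$ with $\|g\|_s\le1$ satisfies $|g|\le M=L^{-\nu}r^\nu$ on $B(z,r)$. By Lemma 2, $L\le\eta^{-C}$ can be chosen so that $\|\chi_{z,r}g\|\le\|g\|+\eta/2$ for all such $g$. Since $0\le\chi\le1$, this implies $\|\chi_{z,r}g\|_s\le1+\eta/2$.

Lemma 2 also gives a partition of $B(z,r)$ into $P\le\eta^{-C}$ cells, on each of which every such $g$ oscillates by at most $M/4$. Set $\theta\doteq\eta\lambda_-/(64P\lambda_+)$.

Let $n$ be the number of measurements in $B(z,r)$ during $(s,t]$, and let $g$ attain (4) for $\sigma_s(z)$. Since $\sigma_s(z)=(\chi_{z,r}g)(z)\le\sigma_t(z)\|\chi_{z,r}g\|_t$,
$$(1+\eta)^2\le\|\chi_{z,r}g\|_t^2\le(1+\eta/2)^2+nM^2/\lambda_-.$$
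Hence $n\ge\eta\lambda_-M^{-2}$. Some cell therefore holds at least $\eta\lambda_-M^{-2}/(2P)$ of these measurements at times outside $E$. Let $\tau$ be the last of those times.

If $\sigma_\tau(x_\tau)\le M/2$, the claim holds. Otherwise let $g$ attain (4) for $\sigma_\tau(x_\tau)$. Then $g\ge M/4$ on the cell, so these measurements contribute at least $2\theta$ to $\|g\|_\tau^2=1$. Thus $\|g\|_s^2\le1-2\theta$, and $\sigma_\tau(x_\tau)=g(x_\tau)\le M\|g\|_s\le(1-\theta)M$. ∎

Lemma 4 contains all the probability needed for the main result. Here $\|\cdot\|_{C^a}$ is the supremum norm plus the Hölder seminorm on $\Omega$.

**Lemma 4.** *Let $\delta\in(0,1/2]$ and $\Gamma\doteq C\log(1/\delta)\ge2$, with $C$ large enough. With probability at least $1-\delta$, for all $t\ge0$ and $x\in\Omega$,*
$$\|\phi\|_{C^a}\le\Gamma,\qquad\|\mu_t\|_{C^a}\le\Gamma,\qquad|\phi(x)-\mu_t(x)|\le\Gamma\sigma_t(x)^{1/2}.\tag{6}$$

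*Proof.* For a random variable $Z$, the inequalities of Markov, Jensen and Doob give
$$\Pr\Big\{|Z|>v\ \text{ or }\ \sup_t\mathbb E\big[|Z|\,\big|\,\mathcal F_t\big]>v\Big\}\le2e^{-v}\,\mathbb Ee^{|Z|}.\tag{7}$$
By the theorems of Kolmogorov and Fernique, $Z=\|\phi\|_{C^a}$ has $\mathbb Ee^Z<\infty$. Also $\|\mu_t\|_{C^a}\le\mathbb E[Z\mid\mathcal F_t]$. The first two bounds therefore hold with probability at least $1-\delta/2$.

Conditioning reduces variance, so $|\sigma_t(x)-\sigma_t(x')|\le C|x-x'|^a$. For each $i\ge0$, take a net of $C2^{id/a}$ points, fine enough that every $x\in\Omega$ has a net point $x'$ with $|x-x'|^a\le2^{-i}$ and $|\sigma_t(x)-\sigma_t(x')|\le2^{-i}$ for all $t$.

For a net point $x'$, let $\tau$ be the first time with $\sigma_\tau(x')\le2^{1-i}$. Put $Z\doteq2^{i-1}(\phi(x')-\mu_\tau(x'))$ if $\tau<\infty$, and $Z\doteq0$ otherwise. Given $\mathcal F_\tau$, this is a centred normal variable of variance at most one. For $t\ge\tau$,
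$$2^{i-1}(\phi(x')-\mu_t(x'))=Z-\mathbb E[Z\mid\mathcal F_t].$$
Apply (7) with $v=C(i+\log(1/\delta))$. The failure probabilities over all nets sum to at most $\delta/2$. On the remaining event, $2^{-i-1}<\sigma_t(x)\le2^{-i}$ implies
$$|\phi(x)-\mu_t(x)|\le C(i+\log(1/\delta))2^{-i}\le\Gamma\sigma_t(x)^{1/2}.\qquad∎$$

## 5. Bayesian Optimisation with a Bounded Exploration Radius

The usual analysis of GP-UCB compares $A_t$ with $U_t(x^*)$. A local strategy never makes this comparison when $x^*$ is far away.

The argument below runs backwards in time instead. If $A_t$ is low, then (3) shows that a neighbouring ball is already well measured. We show that the UAV must have visited that ball at an earlier time $s$ when $A_s$ was almost as low. Repeating this along a path to $x^*$ gives a low value beside $x^*$, which is impossible. Passing a local inequality along a path is familiar from coverage by ant robots (Wagner et al., 1999). The difficulty here is that each measurement also changes the uncertainty at other points.

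### 5.1 Optimism Analysis

Fix an $\bar r$-local strategy and work on the event (6). Minimising $\frac34b_t\sigma-\Gamma\sigma^{1/2}$ over $\sigma\ge0$ shows, by (3) and (6), that
$$A_t\ge\phi(y)-\Gamma^2/b_t\quad\text{for }y\in\Omega\text{ with }|y-x_t|\le\bar r/2.\tag{8}$$
Define the *gain* of a move as $G_t\doteq A_t-U_t(x_t)$. Taking $y=x_t$ in (3) gives $G_t\ge0$. Lemma 5 shows that large gains are rare.

**Lemma 5.** *There is a constant $C_1$ such that, if $0<\eta\le\min(\bar r,1/\Gamma)$, $b_{t_0}\ge\eta^{-C_1}$ and $t\ge t_0$, then*
$$\#\{s\in(t_0,t]:G_s>\eta\}\le\eta^{-C}b_t^{\,q+7/4}.$$

*Proof.* Partition $\Omega$ into $P\le C\eta^{-d}$ cells of diameter at most $\eta/2$, and let $v_i$ be the supremum of $\phi$ on cell $i$. Put $\zeta\doteq\eta/(12P)$, and choose $C_1$ so that $\Gamma^2/b_{t_0}\le\zeta$.

The set $N\doteq\bigcup_i[v_i-\zeta,v_i+2\zeta]$ has length at most $\eta/4$. Let $\Psi$ be a primitive of the indicator of $\mathbb R\setminus N$. Then $\Psi$ is nondecreasing and 1-Lipschitz, and $\Psi(v')-\Psi(v)\ge v'-v-\eta/4$ for $v'\ge v$. Consider $s\in(t_0,t]$, with $x_s$ in cell $i$.

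*Case 1: $b_{s-1}\hat\sigma_s\le\zeta$.* By (6), both $\mu_{s-1}(x_s)$ and $\mu_s(x_s)$ are within $\zeta$ of $\phi(x_s)$. Hence $A_{s-1}\le\phi(x_s)+2\zeta\le v_i+2\zeta$, while $A_s\ge v_i-\zeta$ by (8). Since $\Psi$ is constant on $[v_i-\zeta,v_i+2\zeta]$, it follows that $\Psi(A_s)\ge\Psi(A_{s-1})$. If also $G_s>\eta$, then
$$A_s\ge\phi(x_s)-\zeta+\eta\ge A_{s-1}+\eta-3\zeta,$$
so $\Psi$ increases by at least $\eta/2$.

*Case 2: $b_{s-1}\hat\sigma_s>\zeta$.* Since $\sigma_s(x_s)=\hat\sigma_s(1+\hat\sigma_s^2/\lambda_s)^{-1/2}$, (6) gives
$$A_{s-1}-U_s(x_s)\le e_s\doteq2\Gamma\hat\sigma_s^{1/2}+b_t\hat\sigma_s^3/(2\lambda_-).$$
Therefore $\Psi(A_s)-\Psi(A_{s-1})\ge\frac\eta21\{G_s>\eta\}-e_s$.

Summing over $s$ yields
$$\frac\eta2\,\#\{s\in(t_0,t]:G_s>\eta\}\le2\Gamma+b_t+\sum_{s\le t:\ \hat\sigma_s>\zeta/b_t}e_s.$$
Apply Lemma 1 with $\iota=1/4$ on dyadic ranges of $\hat\sigma_s$. Over the indices in the last sum,
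$$\sum\hat\sigma_s^{1/2}\le C(b_t/\zeta)^{q+7/4},\qquad\sum\hat\sigma_s^3\le\sum\hat\sigma_s^2\le C(b_t/\zeta)^{q+1/4}.$$
The claim follows. ∎

The exponent $q+7/4$ is below $q+2$, so the large gains are too few to account for the measurement of a whole ball. This yields the backward step.

**Lemma 6.** *There is a constant $C_2\ge6$ with the following property. Let $0<\eta\le\min(\bar r,1/\Gamma)$, $b_{t_0}\ge\eta^{-C_2}$, $t\ge t_0$ and $b_t\ge t_0$. Let $B\subset\Omega$ be a ball of radius $\eta$ on which $b_t\sigma_t\le u\le1/\eta$. Then some $s\in(t_0,t]$ satisfies*
$$x_s\in B,\qquad A_s\le\phi(x_s)+u+3\eta.$$

*Proof.* It suffices to find $s\in(t_0,t]$ with $x_s\in B$ and $A_s\le\mu_s(x_s)+u+2\eta$. Indeed, such a time has $b_s\sigma_s(x_s)\le2/\eta$, so $\mu_s(x_s)\le\phi(x_s)+\eta$ by (6). Suppose that no such time exists.

*Step 1: calm times.* Take $L$ and $\theta$ from Lemma 3 with parameter $\eta^2/2$. Call $s\in[1,t]$ *calm* if $s>t_0$ and $G_s\le\theta\eta/4$. Write $m_s\doteq\sigma_s(x_s)$.

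For calm $s$ with $x_s\in B$, the supposition gives $b_sm_s=A_s-\mu_s(x_s)-G_s>u+\eta$. Consequently
$$\sigma_t(x_s)\le u/b_s\le(1-\eta^2/2)m_s.\tag{9}$$
Put $r_0\doteq\min\{\eta\sqrt\theta/2,\ (\theta\eta^2/4)^{1/a}\}$. For $y\in\Omega\cap B(x_s,r_0)$, (3) and (6) give
$$(1-\theta/4)\,b_s\sigma_s(y)\le b_sm_s+G_s+\Gamma r_0^a\le(1+\theta/2)\,b_sm_s.$$
Hence
$$\sigma_s\le(1+\theta)m_s\quad\text{on }\Omega\cap B(x_s,r_0).\tag{10}$$

*Step 2: a ball with few non-calm measurements.* Set
$$b\doteq b_t,\qquad m\doteq b^{-\frac{q+15/8}{q+2}},\qquad h\doteq m^{1/\nu},\qquad K\doteq1+\frac{2^{1/\nu}L}{1-(1-\theta^2)^{1/\nu}}\le\eta^{-C}.$$
Each later requirement on $b$ says that a fixed positive power of $b$ exceeds $\eta^{-C}$. All of them hold when $C_2$ is large enough. In particular, $Kh\le r_0\le\eta$.

The ball $B$ contains at least $\eta^Cm^{-q}$ disjoint balls of radius $Kh$. By Lemma 5 with parameter $\theta\eta/4$, and since $t_0\le b$, at most $\eta^{-C}b^{q+7/4}$ times are not calm. So for one of these balls, $B'=B(z,Kh)$, the set $E$ of non-calm times $s$ with $x_s\in B'$ satisfies
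$$|E|\le\eta^{-C}b^{q+7/4}m^q=\eta^{-C}b^{-1/8}m^{-2}\le\theta(2m)^{-2}.\tag{11}$$

*Step 3: a starting time.* Let $n$ be the number of measurements in $B(z,h)$ up to time $t$. By (4),
$$\eta^2b^2\le\sigma_t(z)^{-2}\le\|\chi_{z,h}\|_t^2\le Cm^{-2}+n/\lambda_-.$$
Fix $\iota>0$ with $(2+\iota)(q+15/8)<2(q+2)$. By Lemma 1 and (11), at most $Cm^{-2-\iota}$ of these measurements are non-calm or have $\hat\sigma_s\ge m$. This is fewer than $n$. Hence some calm $\tau_0$ has $x_{\tau_0}\in B(z,h)$ and $m_{\tau_0}\le m$.

*Step 4: infinite descent.* Suppose that $\tau_i$ is calm and
$$m_{\tau_i}\le(1-\theta^2)^im,\qquad|x_{\tau_i}-z|\le h+\sum_{l=0}^{i-1}L\big(2(1-\theta^2)^lm\big)^{1/\nu}.\tag{12}$$
Put $M\doteq(1+\theta)m_{\tau_i}\le2(1-\theta^2)^im$. By the choice of $K$, the ball $B(x_{\tau_i},LM^{1/\nu})$ lies in $B'$ and has radius at most $r_0$.

By (9), (10) and (11), Lemma 3 applies to this ball, the times $\tau_i\le t$ and the set $E$. It gives a calm $\tau_{i+1}\in(\tau_i,t]$, measured in this ball, with
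$$m_{\tau_{i+1}}\le(1-\theta)M=(1-\theta^2)m_{\tau_i}.$$
Thus (12) holds for $i+1$. This produces an infinite increasing sequence of integers in $[1,t]$, a contradiction. ∎

The main result shows that a local strategy is almost as optimistic as a global one.

**Theorem 1 (Main Result).** *Let $\nu>0$ and $\epsilon,\delta,\bar r\in(0,1/2]$. For a sufficiently large constant $C$, set*
$$\beta_*\doteq\Big(\frac{\log(1/\delta)}{\epsilon\,\bar r}\Big)^{C}.$$
*Suppose that $\beta_1\ge\beta_*$ or that $\beta_t\to\infty$. Then there is a deterministic $t_*$, equal to zero in the first case, such that every $\bar r$-local strategy satisfies*
$$A_t\ge\phi^*-\epsilon\quad\text{for all }t\ge t_*$$
*on the event (6), and hence with probability at least $1-\delta$.*

*Proof.* Take $n\doteq\lceil C\Gamma/(\epsilon\bar r^2)\rceil$ and $\ell\doteq D/n$, with $C$ so large that
$$\ell\le\bar r/6,\qquad36\Gamma\ell^2/\bar r^2\le\epsilon/(4n).$$
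Take $\eta\doteq(c\epsilon/(n\Gamma))^{1/a}$. For small $c$, every set $\Omega\cap B(y,\ell)$ with $y\in\Omega$ contains a ball of radius $\eta$, and
$$\eta\le\min\{\bar r,1/(4\Gamma)\},\qquad4\eta+\Gamma(2\eta)^a\le\epsilon/(4n).$$
Put $b_*\doteq\max\{\eta^{-C_2},2\Gamma^2/\epsilon\}$. Then $b_*^2\le\beta_*$ for a suitable exponent in the statement.

Choose times $t_0\le\dots\le t_n$ with $b_{t_0}\ge b_*$ and $b_{t_{i+1}}\ge t_i$. If $\beta_1\ge\beta_*$, take them all to be zero. If $\beta_t\to\infty$, they can be chosen recursively. Set $t_*\doteq t_n$.

Suppose that $A_t<\phi^*-\epsilon$ for some $t\ge t_*$. Choose $z_0=x_t,z_1,\dots,z_n=x^*$ in $\Omega$ with $|z_{i+1}-z_i|\le\ell$. Starting from $s_0\doteq t$, we construct times $s_i\ge t_{n-i}$ with
$$|x_{s_i}-z_i|\le\ell,\qquad A_{s_i}\le A_t+\frac{i\epsilon}{2n}.\tag{13}$$

Given $s=s_i$ with $i<n$, take a ball $B\subset\Omega\cap B(z_{i+1},\ell)$ of radius $\eta$. Its points are within $3\ell\le\bar r/2$ of $x_s$. Since $A_s\le\phi^*\le\Gamma$, (3) gives
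$$u\doteq\sup_Bb_s\sigma_s\le4\Gamma\le1/\eta.$$
Then $|\mu_s-\phi|\le\eta$ on $B$ by (6). A second use of (3) gives
$$u\le A_s-\inf_B\phi+\eta+36\Gamma\ell^2/\bar r^2.$$
Apply Lemma 6 with the times $t_{n-i-1}\le s_i$. It provides $s_{i+1}>t_{n-i-1}$ with $x_{s_{i+1}}\in B$ and
$$A_{s_{i+1}}\le A_{s_i}+\Gamma(2\eta)^a+4\eta+36\Gamma\ell^2/\bar r^2\le A_{s_i}+\frac\epsilon{2n}.$$

Thus (13) holds up to $i=n$, so $A_{s_n}<\phi^*-\epsilon/2$. However, $|x_{s_n}-x^*|\le\bar r/2$, so (8) gives $A_{s_n}\ge\phi^*-\epsilon/2$. This is a contradiction. ∎

Optimism bounds the number of poor measurements, as in the lenient regret analysis of Cai et al. (2021).

**Corollary 1.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, for all $T\ge1$ and $\iota>0$,*
$$\#\{t\le T:\phi(x_t)<\phi^*-3\epsilon\}\le t_*+C_\iota\big(\beta_T^{1/2}/\epsilon\big)^{2+d/\nu+\iota}.$$

*Proof.* If $t>t_*$ and $b_{t-1}\hat\sigma_t\le\epsilon$, then (6) and $b_{t-1}\ge\Gamma^2/\epsilon$ give $\phi^*-\epsilon\le A_{t-1}\le\phi(x_t)+2\epsilon$. Lemma 1 counts the remaining times after $t_*$. ∎

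With $\beta_t\equiv\beta_*$, the number of poor measurements over an infinite horizon is therefore polynomial in $1/\epsilon$, $1/\bar r$ and $\log(1/\delta)$.

### 5.2 Regret Analysis

Once the UAV is near $x^*$, its radius no longer hides the maximiser. The remaining argument follows the localisation idea of Scarlett (2018) and Iwazaki (2025). The weights below include those of Srinivas et al. (2012) for compact domains, which Miller et al. (2026) also use.

**Theorem 2.** *Let $\nu>2$ and $\beta_t=(4d+4)\log t+O(1)$. For every $\bar r>0$, every $\bar r$-local strategy, including (1) and (2), satisfies*
$$R_T=O(\sqrt T\log T)\quad\text{almost surely}.$$

*Proof.* Constants in this proof may be random and may depend on the strategy, but not on $T$.

*Step 1: quadratic growth.* Almost surely,
$$\phi^*-\phi(x)\ge c|x-x^*|^2\quad\text{on }\Omega.\tag{14}$$
This follows from a standard tilting argument (cf. Bolte et al., 2011). The function $\Phi(v)\doteq\max_{x\in\Omega}(\phi(x)+v\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $v$ there are $z$ and $C$ with $\Phi(v+e)\le\Phi(v)+z\cdot e+C|e|^2$ for all $e$. Taking $e=(x-z)/(2C)$ gives
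$$\phi(x)+v\cdot x\le\Phi(v)-|x-z|^2/(4C).$$
By Fubini's theorem, there is a fixed $v$ for which $\phi+v\cdot x$ almost surely has property (14). On $\Omega$, the function $v\cdot x$ agrees with an element of $H^p(\mathbb R^d)$. The Cameron–Martin theorem makes the laws of $\phi$ and $\phi+v\cdot x$ on $\Omega$ equivalent, which proves (14).

*Step 2: distant positions.* Apply Corollary 1 with countably many $\epsilon,\delta\downarrow0$. By (14), almost surely only $(\log T)^{O(1)}$ times $t\le T$ have $|x_{t-1}-x^*|>\bar r/4$. Since $r_t=O(\beta_T^{1/2})$, these times contribute $(\log T)^{O(1)}$ to $R_T$.

*Step 3: nearby positions.* Let $\Omega_t\subset\Omega$ be a $1/t$-net with $O(t^d)$ points. By the Gaussian tail bound, the inequality
$$|\phi-\mu_{t-1}|\le\tfrac34\beta_t^{1/2}\sigma_{t-1}\quad\text{on }\Omega_t\cup\{x_t\}$$
fails with probability $O(t^de^{-9\beta_t/32})=O(t^{-(d+9)/8})$. It therefore holds for all large $t$, almost surely.

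If also $|x_{t-1}-x^*|\le\bar r/4$, apply (3) at the net point nearest $x^*$. For large $t$ its discount factor is at least $3/4$. Since $\phi$ is almost surely Lipschitz,
$$\phi^*-C/t\le A_{t-1}\le\phi(x_t)+2\beta_t^{1/2}\hat\sigma_t.$$
The switching cost is at most $C\beta_t^{1/2}\hat\sigma_t$, so $r_t\le C_3(\beta_T^{1/2}\hat\sigma_t+1/t)$ for some $C_3$.

Put $\Delta_0\doteq T^{-1/2}\log T$. Times with $r_t\le\max(\Delta_0,2C_3/t)$ contribute $O(\sqrt T\log T)$. Group the others by $r_t\in(\Delta,2\Delta]$, where $\Delta=2^i\Delta_0=O(\beta_T^{1/2})$. In each group $\hat\sigma_t\ge c\Delta\beta_T^{-1/2}$, and $|x_t-x^*|\le C\Delta^{1/2}$ by (14). Lemma 1, with $\nu'\in(2,\nu)$, bounds the regret of the group by
$$\frac{C\beta_T\log T}{\Delta}\Big(1+\Delta^{1/2-1/\nu'}\beta_T^{1/(2\nu')}\Big)^d.$$
For $\Delta\le T^{-1/4}$ the bracket is bounded, and the sum over groups is $O(\beta_T\log T/\Delta_0)=O(\sqrt T\log T)$. The remaining groups contribute $T^{1/4}(\log T)^{O(1)}$. ∎

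By (14) and the Cauchy–Schwarz inequality, the distance flown is almost surely $O(T^{3/4}\sqrt{\log T})$. The average step length therefore tends to zero.

## 6. A Trapping Example

Lemma 3 uses the fact that a Matérn field has independent detail at every location. This is a quantitative relative of the no-empty-ball property of Vazquez and Bect (2010). Some assumption on the kernel is necessary, and smoothness alone is not enough.

**Proposition 1.** *Let $\Omega$ be a convex body, $\rho_t\equiv\rho>0$ and $\bar r=(2\rho)^{-1/2}$. Suppose that some point of $\Omega$ is farther than $\bar r$ from $x_0$. There is a smooth kernel of rank two for which GP-DUCB never moves and has linear regret almost surely, for any positive weights $\beta_t$.*

*Proof.* Choose a smooth $g$ with $|g|\le1$ that vanishes on $B(x_0,\bar r)$ and takes both signs on $\Omega$. Let $k(x,x')=(1+g(x)g(x'))/2$. Then $\phi=(Z_1+Z_2g)/\sqrt2$ for independent standard normal $Z_1,Z_2$.

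While all measurements are at $x_0$, the mean $\mu_t$ is constant on $\Omega$, and $\sigma_t$ is a positive constant on $B(x_0,\bar r)$. Within this ball, the exploration term in (1) is uniquely maximised at $x_0$. Outside it, the term is non-positive. By induction $x_t=x_0$ for all $t$. Hence $R_T=T\max_\Omega(Z_2g)/\sqrt2$, and the maximum is positive almost surely. ∎

This kernel satisfies the derivative tail condition of Miller et al. (2026, Theorem 1) and has information gain $O(\log T)$, so it contradicts that theorem. The fault is in the bound on instantaneous regret. Comparing acquisition values multiplies the movement penalty by the uncertainty near $x^*$, whereas the stated bound uses the uncertainty at $x_t$. In the example, only the latter tends to zero.

## 7. Conclusions

For Matérn fields, an upper confidence bound need only be maximised near the current position. Every positive exploration radius, soft or hard, yields global optimisation with suitable weights, and $O(\sqrt T\log T)$ regret when $\nu>2$. This gives GP-DUCB a valid and sharper guarantee for the kernel used in its simulations.

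The guarantees assume a correctly specified prior and known noise variances. The exponent in $\beta_*$ is large and has not been optimised. For logarithmic weights, $t_*$ may be enormous, and the constant in Theorem 2 is random and depends on $\bar r$. The results therefore do not exclude trapping during a short flight.

The proof of Theorem 1 also relies on the discount being quadratic, since $n$ steps of length $D/n$ then lose only $O(1/n)$ in total. Whether a discount linear in distance can trap the UAV in a Matérn field remains open.
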